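# A SHORT PROOF OF KLEE'S THEOREM ON THE NUMBER OF SIMPLEX ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Klee showed that whenever $0<m<n$, there is a nondegenerate linear programming problem with $m$ equations in $n$ nonnegative variables whose bounded feasible region has $m(n-m-1)+2$ vertices, all of which the simplex algorithm visits if it starts at the worst one and uses the largest-coefficient pivot rule. A short, self-contained proof is given here. Klee's device of cutting off the optimal vertex is retained, but it is applied to the least-index rule, for which a suitable cut can be written down at once. One rescaling of the variables then finishes the proof. No auxiliary system of inequalities, perturbation, limiting argument or embedding theorem is needed.

## INTRODUCTION

To show that the simplex algorithm can be slow, one must provide a long path along which the objective function improves, and one must also keep the pivot rule from taking a shortcut. Klee [5] did both for the usual rule of Dantzig [3], obtaining $m(n-m-1)+1$ iterations with $m$ equations in $n$ nonnegative variables. He begins with a simplex and repeatedly cuts off the optimal vertex. Most of his effort goes into excluding shortcuts. The usual rule compares the *sizes* of the reduced costs, and so each cut is required to satisfy a system of inequalities, whose solvability is proved by a separate induction.

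That system can be avoided altogether. Bland's least-index rule [2] looks only at the *signs* of the reduced costs. It runs through all the vertices created by a cut if the one at which it arrives is the highest and the rest descend in the order of their indices. A cut with weights $2,3,4,\dots$ accomplishes this. When all the cuts have been made, a change of units forces the usual rule to follow the same path.

Both tools are old. The successive cuts are Klee's [5,6], and the observation that rescaling makes the usual rule imitate Bland's is found in Amenta & Ziegler [1]. The contribution of this note is to combine them by means of the cut (2) below. The result is the whole of Klee's main theorem (Theorem 2, there as here), with a necessary correction to its facet count when the feasible region is a segment. Nothing is assumed beyond the first facts about polytopes and the simplex algorithm, which are recalled in Section I.

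## I. A DESCRIPTION OF THE TWO PIVOT RULES

Consider the problem of minimizing a linear form $z$ over
$$P=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\},$$
where $A$ has $m$ rows, and put $d=n-m$. For a vertex $v$ of $P$, let $N(v)$ be the set of indices of its zero coordinates. The problem will be called *regular* provided $P$ is nonempty and bounded, each set $N(v)$ has exactly $d$ members (nondegeneracy), and each of $1,\dots,n$ belongs to some $N(v)$.

At a vertex $v$ of a regular problem, the $m$ columns of $A$ with indices outside $N(v)$ are independent. Hence the *nonbasic* variables $x_j$, $j\in N(v)$, serve as coordinates on the flat $Ax=b$, and in these coordinates $P$ coincides near $v$ with the nonnegative orthant. It follows that $P$ is a simple $d$-polytope with exactly $n$ facets, one for each equation $x_j=0$. In the same coordinates,
$$z=z(v)+\sum_{j\in N(v)}c_j(v)\,x_j, \tag{1}$$
and the numbers $c_j(v)$ are the *reduced costs* at $v$.

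An iteration selects an *entering* index $j\in N(v)$ and moves to the far end of the edge on which $x_j$ increases while the other nonbasic variables remain zero. The index must be *improving*, meaning that $c_j(v)<0$, or equivalently that $z$ is smaller at the far end. The algorithm stops when no index is improving. Among the improving indices,

- the *usual rule* selects one for which $|c_j(v)|$ is largest;
- the *least-index rule* selects the smallest.

Finally, suppose that a hyperplane strictly separates a vertex $v$ of a polytope from the other vertices, and that the part on the side of $v$ is cut away. The vertices of what remains are the old ones other than $v$, together with the points where the hyperplane crosses the edges at $v$. Indeed, nothing changes near a remaining point off the hyperplane, while a point on it is extreme precisely when the smallest old face containing it is an edge.

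## II. A PATH THROUGH ALL THE VERTICES

**THEOREM 1.** *For $d\ge2$ and $m\ge1$, there is a regular problem with $m$ equations, $m+d$ variables and $m(d-1)+2$ vertices, in which the least-index rule, started at a suitable vertex, visits every vertex.*

*Proof.* Fix $d$ and use induction on $m$. For $m=1$, minimize $-\sum_j jx_j$ subject to $x_1+\dots+x_{d+1}=1$ and $x\ge0$. The vertices are the unit vectors $e_1,\dots,e_{d+1}$. At $e_i$ the improving indices are $i+1,\dots,d+1$, so the rule visits the vertices in order.

Now take a problem as in the theorem, with $n=m+d$ variables, and let $u$ and $v$ be the last two vertices of its path. Put $\delta=z(u)-z(v)>0$. Since $z$ decreases along the path, $z\ge z(v)+\delta$ at every vertex other than $v$. In particular, all the reduced costs at $v$ are positive.

List $N(v)$ as $j_1,\dots,j_d$, where $x_{j_1}$ is the variable that increases along the edge from $v$ to $u$, and where
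$$j_2<j_3<\dots<j_d .$$
Keeping the same objective function, adjoin a variable $x_{n+1}\ge0$ and the equation
$$\sum_{r=1}^{d}(r+1)\,c_{j_r}(v)\,x_{j_r}\;-\;x_{n+1}=\delta . \tag{2}$$
The new feasible region may be identified with the part of the old one in which the sum in (2) is at least $\delta$.

*The new vertices.* The sum is $0$ at $v$, and by (1) it is at least $2(z-z(v))\ge2\delta$ at every other old vertex. Thus $v$ alone is cut off. It is replaced by $d$ vertices $w_1,\dots,w_d$, where $w_r$ is interior to the edge from $v$ on which $x_{j_r}$ increases. From (1) and (2),
$$N(w_r)=\bigl(N(v)\setminus\{j_r\}\bigr)\cup\{n+1\},\qquad z(w_r)=z(v)+\frac{\delta}{r+1}. \tag{3}$$
At the surviving old vertices $x_{n+1}$ is positive, so their nonbasic variables and their expressions (1) are unchanged. Since $d\ge2$, the sets $N(w_r)$ cover $N(v)\cup\{n+1\}$. The new problem is therefore regular, and it has $d-1$ more vertices than the old one.

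*The new path.* At each surviving old vertex the rule selects the same index as before. It thus follows the old path as far as $u$, and then takes the shortened edge toward $v$, which now ends at $w_1$.

Suppose it has reached $w_r$, with $r<d$. By (3), for $s\ne r$ the edge belonging to the index $j_s$ leads to $w_s$, and $j_s$ is improving exactly when $s>r$. The only other nonbasic index is $n+1$. Since
$$j_{r+1}<\dots<j_d<n+1,$$
the rule moves to $w_{r+1}$. Hence it visits $w_1,\dots,w_d$ in turn, and no vertex is missed. ∎

## III. PASSAGE TO THE USUAL RULE

**THEOREM 2** (Klee [5]). *Let $0<m<n$ and put $\ell=m(n-m-1)+1$. Some nondegenerate minimization problem in standard form has all of the following properties:*

(a) *its constraints are $m$ linear equations in $n$ nonnegative variables;*

(b) *its feasible region is a simple $(n-m)$-polytope with $\ell+1$ vertices and $n$ facets (two facets if $n-m=1$);*

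(c) *different vertices have different objective values;*

(d) *the usual rule takes exactly $\ell$ iterations, with no ties, to go from the maximizing vertex to the minimizing vertex;*

(e) *from a vertex chosen uniformly at random, it takes $\ell/2$ iterations on average.*

*Proof.* If $n-m=1$, minimize $x_1$ subject to $x\ge0$, $x_1+x_2=1$, and $x_j=1$ for $3\le j\le n$. The feasible region is a segment, and all the assertions are immediate.

If $n-m\ge2$, take the problem of Theorem 1 with $d=n-m$, and let $v_0,\dots,v_\ell$ be its path. Regularity and the vertex count give (a) and (b). Since $z$ strictly decreases along the path, (c) holds, and so no reduced cost is zero.

Choose $M>1$ larger than all of the finitely many ratios $|c_k(v)/c_j(v)|$, where $v$ is a vertex and $j,k\in N(v)$. Rewrite the problem in the variables
$$y_j=M^jx_j\qquad(1\le j\le n).$$
This preserves nondegeneracy, the faces of the feasible region and the objective values, and it replaces $c_j(v)$ by $M^{-j}c_j(v)$. For $j<k$ in $N(v)$,
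$$M^{-j}|c_j(v)|>M^{-j-1}|c_k(v)|\ge M^{-k}|c_k(v)|.$$
In the rescaled problem, therefore, the only choice open to the usual rule is the least improving index. Started at $v_i$, it passes through $v_{i+1},\dots,v_\ell$ and stops after $\ell-i$ iterations. Taking $i=0$ gives (d), and averaging over $i=0,\dots,\ell$ gives (e). ∎

In [5], condition (b) asks for $n$ facets even when $n-m=1$. That is impossible for $n>2$, since a segment has only two facets, and the construction in [5] assumes $n-m>1$. The parenthesis in (b) merely corrects this oversight.

Klee's corollary for inequality constraints follows as it does in [5].

**COROLLARY.** *For $k\ge2$ and $m\ge1$, there is a problem with $m$ linear inequalities in $k$ nonnegative variables which, after slack variables are added, has properties* (a)–(e) *with $n=m+k$. Started at the origin, the usual rule takes $m(k-1)+1$ iterations.*

*Proof.* In the problem of Theorem 2, express the objective function and the remaining $m$ variables in terms of the $k$ variables that are nonbasic at $v_0$, and drop the constant term of the objective function. The nonnegativity of those $m$ variables amounts to $m$ inequalities, of which they are the slacks. ∎

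## IV. COMMENTS

For $d=3$, the first cut in the proof of Theorem 1 produces the constraints
$$x_1+x_2+x_3+x_4=1,\qquad 9x_1+8x_2+2x_3-x_5=1,\qquad x\ge0,$$
with $z+4=3x_1+2x_2+x_3$. The least-index rule passes through the bases
$$\{1,5\},\ \{2,5\},\ \{3,5\},\ \{3,4\},\ \{1,4\},\ \{2,4\},$$
at which $z+4$ equals $3,\,2,\,1,\,\tfrac12,\,\tfrac13,\,\tfrac14$.

\* \* \* \* \* \* \*

Four steps of the proof in [5] have been dispensed with.

1. A lemma, proved by its own induction, supplies intercepts for the cut that satisfy a four-index family of rational inequalities. Here the objective values in (3) need only decrease.
2. The objective function is perturbed before each cut so that its coefficients are distinct. Here equal reduced costs do no harm.
3. The cut is shrunk toward the vertex so that the earlier pivots survive by continuity. Here its depth is explicit and the earlier reduced costs do not change.
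4. An embedding theorem of Davis carries the polytope into standard form. Here the problem is in standard form throughout.

The only step added is the choice of $M$.

\* \* \* \* \* \* \*

Klee conjectured that $m(n-m-1)+1$ is the greatest possible number of iterations. This was refuted by Klee & Minty [7], whose deformed cubes require $2^m-1$ iterations when $n=2m$. Their examples also depend on a suitable scaling, and they are generalized by the deformed products of [1]. Those constructions aim at rapid growth, whereas Theorem 2 prescribes the exact numbers of vertices and iterations for every $m$ and $n$.

Closer to Theorem 1 is a family of three-dimensional problems due to Kaibel, Mechtel, Sharir & Ziegler ([4], Section 4.1), in which the least-index rule visits all the vertices but one. The existence of those problems is deduced from a realization theorem of Mihalisin and Klee for oriented graphs of 3-polytopes. The cut (2) needs no such theorem and works in every dimension $d\ge2$.
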